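# Sharp efficiency bounds for moment-based CUSUM tests in the binomial autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract** Change-points in the first-order binomial autoregressive (BAR(1)) model can be detected by CUSUM tests based on conditional least squares (CLS), modified quasi-likelihood (MQL) or conditional maximum likelihood (CML). This article determines how much can be gained by passing from one test to another. We compute the Pitman efficiency at each interior parameter value and then take the worst case, for a known upper bound $N\ge2$. For non-negative autocorrelation, the largest gain of MQL over CLS, over all $N$, is an explicit constant between 1.35 and 1.36. In the same range, both tests have worst-case efficiency exactly $1/N$ relative to CML, while a closed-form test that also uses the conditional variance has efficiency above $1/2$. Over the whole parameter space, the worst-case efficiency of the MQL test is exactly $2^{1-N}$. That of the best CUSUM test built on $r$ conditional moments equals $\mathrm P\{\mathrm B(N-1,1/2)\le r-1\}$ up to an absolute constant factor. Thus about $N/2$ moments are necessary and sufficient for a uniform guarantee.

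**Keywords:** BAR(1) model · Change-point · CUSUM test · Estimating function · Pitman efficiency

## 1 Introduction

Counts with a fixed range $\{0,\dots,N\}$ are often modelled by binomial thinning. Here $\alpha\circ X$ denotes a variable whose law given $X$ is $\mathrm B(X,\alpha)$. The basic model is due to McKenzie (1985).

**Definition 1.** Write $q=1-p$, and let $\boldsymbol\theta=(\rho,p)^\top$ belong to
$$\Theta=\{0<p<1,\ \max(-p/q,-q/p)<\rho<1\}.$$
Put $\beta=p(1-\rho)$ and $\alpha=\beta+\rho$. The BAR(1) process is
$$X_t=\alpha\circ X_{t-1}+\beta\circ(N-X_{t-1}),\qquad X_0\sim\mathrm B(N,p),$$
with independent thinnings. We write $\Theta_+=\Theta\cap\{\rho\ge0\}$ and assume $N\ge2$ throughout.

Following the method of Lee et al. (2003), Sheng, Liu and Kang (2024) constructed CUSUM tests for this model from the CLS, MQL and CML estimators. The first two estimators have closed forms. Their Remark 1 suggests that the MQL weights may improve power, and on the basis of simulations they recommend both the MQL and the CML test. This leaves three questions. How large can the gain from weighting be? How much power is still lost? Can further conditional moments recover it?

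Related comparisons have been made for estimation. Cui and Lund (2010) and Weiß and Kim (2013) studied the asymptotic distributions of BAR(1) estimators. The process is a sum of $N$ independent two-state chains, and such aggregate data were treated by Kalbfleisch et al. (1983) and Lawless and McLeish (1984) using large-population approximations. McCullagh and Nelder (1989, Section 9.3.3) compared quasi-likelihood with likelihood for a sum of two binomials in a numerical example. The projection theory of estimating functions is classical (Godambe, 1985), as is the idea of adding a quadratic term (Crowder, 1987; Wefelmeyer, 1996).

The problem is also connected with the information in the margins of a $2\times2$ table (Plackett, 1977). The recent preprint arXiv:2612.40759 bounds the share of the information in a complete table that its margins carry. We need a different ratio, namely the share of the marginal information that polynomials of a given degree can extract.

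To our knowledge, none of these works gives worst-case efficiencies for finite $N$. We obtain them exactly for the three tests, and up to an absolute constant for every number of moments. The main tools are a non-asymptotic upper bound on the Fisher information and a family of polynomials that capture its singular part.

Section 2 defines the tests and reduces power comparisons to matrix inequalities. Section 3 states the efficiency bounds. Section 4 evaluates them for the price stability counts, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 CUSUM tests and their local power

### 2.1 Tests based on estimating functions

Let $\mathcal H_0$ be the hypothesis that $\boldsymbol\theta$ is constant. Under $\mathcal H_0$, write $(X,Y)=(X_0,X_1)$ and
$$\varepsilon=Y-\rho X-N\beta,\qquad v=\mathrm{Var}(Y|X)=\alpha(1-\alpha)X+\beta(1-\beta)(N-X).$$
Let $\mathbf S=(S_\rho,S_p)^\top$ be the score of the transition probability.

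An *estimating function* is a map $\psi(x,y;\boldsymbol\theta)\in\mathbb R^2$, smooth in $\boldsymbol\theta$, such that $\mathrm E(\psi|X)=0$ and
$$\mathbf V=-\mathrm E\,\partial\psi/\partial\boldsymbol\theta^\top=\mathrm E\,\psi\mathbf S^\top$$
is invertible. Its information matrix is $\mathbf J_\psi=\mathbf V^\top(\mathrm E\psi\psi^\top)^{-1}\mathbf V$.

We say that $\psi$ has *degree $r$* if it is a polynomial of degree at most $r$ in $y$, with arbitrary coefficients depending on $x$ and $\boldsymbol\theta$. These are the functions built on the first $r$ conditional moment equations.

An estimator is *based on $\psi$* if, under $\mathcal H_0$,
$$k(\hat{\boldsymbol\theta}_k-\boldsymbol\theta)=\mathbf V^{-1}\sum_{t=1}^k\psi(X_{t-1},X_t;\boldsymbol\theta)+o(\sqrt k)\quad\text{a.s.}\tag{2.1}$$
Whenever its formula is undefined, it is assigned a fixed finite value. Given a fixed integer $k_0$ and a consistent estimator $\hat{\mathbf J}$ of $\mathbf J_\psi$, the CUSUM statistic is
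$$C_n^\psi=\max_{k_0\le k\le n}\frac{k^2}{n}(\hat{\boldsymbol\theta}_k-\hat{\boldsymbol\theta}_n)^\top\hat{\mathbf J}(\hat{\boldsymbol\theta}_k-\hat{\boldsymbol\theta}_n).$$
The statistics of Sheng et al. (2024) correspond to
$$\psi_{CLS}=(X-Np,\ N(1-\rho))^\top\varepsilon,\qquad\psi_{MQL}=\psi_{CLS}/v,\qquad\psi_{CML}=\mathbf S.$$

We also introduce the augmented least squares (ALS) function
$$\psi_{ALS}=\big(\varepsilon,\ (1-\rho^2)(X-Np)\varepsilon-\rho(\varepsilon^2-v)\big)^\top.$$
The ALS estimator is one Newton step for $\sum_t\psi_{ALS}=\mathbf 0$, started at the CLS estimator. It has a closed form and needs only the running sums of $X_t$, $X_t^2$ and $X_{t-1}X_t$.

### 2.2 Local power and efficiency

Let $g:[0,1]\to\mathbb R^2$ be a step function. Under the local alternative $\mathcal H_{1,n}(g)$, the transition at time $t$ has parameter $\boldsymbol\theta+g(t/n)/\sqrt n$. Any fixed number of change-points is therefore allowed.

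Let $\mathbf B_2$ be a two-dimensional Brownian bridge, and let $C_\gamma$ be the upper $\gamma$-quantile of $\sup\|\mathbf B_2\|^2$, where $0<\gamma<1$. Put
$$G(\lambda)=\int_0^\lambda g-\lambda\int_0^1g,\qquad\mathcal P(\mathbf J,g)=\mathrm P\Big\{\sup_{0\le\lambda\le1}\|\mathbf B_2(\lambda)+\mathbf J^{1/2}G(\lambda)\|^2>C_\gamma\Big\}.$$

**Theorem 1.** *Fix $\boldsymbol\theta\in\Theta$.*

*(i) The CLS, MQL, ALS and CML estimators satisfy (2.1). For every estimator satisfying (2.1), $\mathrm P(C_n^\psi>C_\gamma)\to\mathcal P(\mathbf J_\psi,g)$ under $\mathcal H_{1,n}(g)$.*

*(ii) For positive definite matrices, $\mathcal P(\mathbf J,g)\ge\mathcal P(\mathbf J',g)$ for all $g$ if and only if $\mathbf J\succeq\mathbf J'$.*

Multiplying the sample size by $M$, with the same regime parameters and relative change locations, replaces $\mathbf J_\psi$ by $M\mathbf J_\psi$. We therefore define the Pitman efficiency
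$$\mathrm{eff}(\psi:\psi')=\max\{e:\ \mathbf J_\psi\succeq e\,\mathbf J_{\psi'}\}.$$
By Theorem 1, its reciprocal is the smallest factor by which the sample size of the first test must grow to match the second against all local alternatives.

## 3 Efficiency bounds

### 3.1 Non-negative autocorrelation

The first result gives the exact limit of what the MQL weights can achieve.

**Theorem 2.** *Let $P_\mu$ be a Poisson variable with mean $\mu$. Then*
$$\sup_{N\ge2}\ \sup_{\boldsymbol\theta\in\Theta_+}\frac1{\mathrm{eff}(CLS:MQL)}=\kappa:=\sup_{\mu>0}\,(4\mu+1)\Big(\mathrm E\frac{2\mu}{P_\mu+\mu}-1\Big),$$
*and $1.35<\kappa<1.36$.*

The loss relative to CML can be much larger. One additional moment reduces it to a factor below two.

**Theorem 3.** *For every $N\ge2$,*
$$\inf_{\Theta_+}\mathrm{eff}(CLS:CML)=\inf_{\Theta_+}\mathrm{eff}(MQL:CML)=\frac1N.$$
*Moreover, $\mathbf J_{ALS}\succeq\mathbf J_{CLS}$ on $\Theta$, and*
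$$\mathrm{eff}(ALS:CML)\ge\frac{1+\rho^2}{(1+\rho)^2}>\frac12\qquad\text{on }\Theta_+.$$

### 3.2 The whole parameter space

For $1\le r\le N$, define
$$e_r(\boldsymbol\theta)=\max_{\psi\text{ of degree }r}\mathrm{eff}(\psi:CML),\qquad F_{N,r}=2^{1-N}\sum_{m=0}^{r-1}\binom{N-1}{m}.$$
By Lemma 1 in the Appendix, a single $\psi$ attains the maximum for all $\boldsymbol\theta$. For $r=1$ it is $\psi_{MQL}$.

**Theorem 4.** *(i) For every fixed $p<1/2$ and $1\le r\le N$,*
$$e_r(\boldsymbol\theta)\to F_{N,r}\qquad\text{as }\rho\downarrow-p/q.$$
*In the same limit, $\mathrm{eff}(CLS:MQL)\to0$.*

*(ii) For all $\boldsymbol\theta\in\Theta$, we have $\mathbf J_{CML}\preceq2^{N-1}\mathbf J_{MQL}$. Consequently*
$$\inf_\Theta\mathrm{eff}(MQL:CML)=2^{1-N}.$$

The example in part (i) is least favourable, up to a constant, for every degree.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all $N\ge2$ and $1\le r\le N$,*
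$$c_0F_{N,r}\le\inf_\Theta e_r(\boldsymbol\theta)\le F_{N,r}.$$
*Hence the best tests of degree $r_N$ have worst-case efficiency bounded away from zero as $N\to\infty$ if and only if $r_N\ge N/2-O(\sqrt N)$.*

**Remark 1.** The limit $n\to\infty$ is taken before the worst case over $\boldsymbol\theta$. The value $1/N$ is approached at $p=1/2$ as $\rho\uparrow1$, and $2^{1-N}$ is approached as $\alpha\downarrow0$. Efficiencies at typical parameter values are higher. The theorems give the best guarantees that hold without knowledge of the parameter.

## 4 Application to the price stability counts

Sheng et al. (2024) fitted four regimes to the monthly number of countries, out of $N=17$, with inflation below 2%. Table 1 evaluates Lemma 2 and formula (A.4) at their estimates. Each entry is the factor by which the CLS test needs more observations than the named test. No simulation is involved.

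**Table 1.** Asymptotic gains over the CLS test.

| Regime | $\hat\rho$ | $\hat p$ | MQL | ALS (lower bound) |
|---|---|---|---|---|
| I | 0.6140 | 0.2690 | 1.02 | 2.03 |
| II | 0.4464 | 0.0595 | 1.10 | 1.36 |
| III | 0.7635 | 0.8072 | 1.05 | 3.02 |
| IV | 0.5804 | 0.1446 | 1.06 | 1.81 |

At these values weighting gains at most about 10%, whereas the variance equation can triple the effective sample size. This gain relies on the BAR(1) conditional variance being correctly specified.

## 5 Conclusion

For non-negative autocorrelation, the MQL weights improve the CLS test by a factor below 1.36 and may leave a factor arbitrarily close to $N$ unused. Two conditional moments always come within a factor two of the likelihood test. If negative autocorrelation is allowed, the worst-case loss of MQL is $2^{N-1}$, and about $N/2$ moments are required to keep the loss bounded. We do not claim that the constant $1/2$ in Theorem 3 is optimal, and we do not know whether Theorem 5 holds with $c_0=1$.

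## Appendix

**Proof of Theorem 1.** (i) The chain is finite with positive transition probabilities. Hence averages of functions of $(X_{t-1},X_t)$ converge almost surely at rate $O(\sqrt{\log k/k})$. The CLS, MQL and CML estimators are strongly consistent, the last being computed over a compact set with $\boldsymbol\theta$ in its interior.

A second-order Taylor expansion now gives (2.1) with remainder $O(\log k)$, both for a consistent root and for a Newton step from the CLS estimator. Estimating the MQL weights adds only $O(\log k)$, because the derivative with respect to the parameter in the weights has mean zero.

The log-likelihood ratio of $\mathcal H_{1,n}(g)$ to $\mathcal H_0$ is
$$n^{-1/2}\sum_tg(t/n)^\top\mathbf S_t-\tfrac12\int_0^1g^\top\mathbf J_{CML}\,g+o_p(1).$$
The vector $\mathbf V^{-1}\psi$ has covariance $\mathbf J_\psi^{-1}$, and its covariance with $\mathbf S$ is the identity. Apply the martingale functional central limit theorem and Le Cam's third lemma. Under $\mathcal H_{1,n}(g)$, the process $n^{-1/2}\sum_{t\le n\lambda}\mathbf V^{-1}\psi_t$ converges to a Brownian motion with covariance $\mathbf J_\psi^{-1}$ and drift $\int_0^\lambda g$.

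By contiguity, the remainder in (2.1) and the error in $\hat{\mathbf J}$ stay negligible. The drift is a Cameron–Martin shift, so the limit of $C_n^\psi$ has no atom at $C_\gamma$. This proves (i).

(ii) Let $\Phi(\mathbf R)=\mathrm P\{\sup\|\mathbf B_2+\mathbf R\mathbf J^{1/2}G\|^2\le C_\gamma\}$. The Gaussian measure of a translate of a convex set is log-concave in the translation (Borell, 1974), so $\Phi$ is log-concave. It is constant on the orthogonal matrices, whose convex hull is the set of contractions. If $\mathbf J\succeq\mathbf J'$, then $\mathbf R=\mathbf J'^{1/2}\mathbf J^{-1/2}$ is a contraction, and so $\Phi(\mathbf R)\ge\Phi(\mathrm{Id})$.

Conversely, suppose that $\mathbf u^\top\mathbf J\mathbf u<\mathbf u^\top\mathbf J'\mathbf u$, and take one change of size $s\mathbf u$ at $\lambda=1/2$. The acceptance probability has the form $f(s\sqrt{\mathbf u^\top\mathbf J\mathbf u})$, where $f$ is positive near zero and $f(\infty)=0$. Power domination would give $f(s)\le f(Ms)$ for all $s>0$ and some $M>1$. Iterating gives $f(s)=0$ for all $s>0$, a contradiction. ∎

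The remaining proofs use three lemmas. The first is an elementary consequence of the projection theory.

Let $\Pi_\psi$ be the $L^2$ projection onto the span of the components of $\psi$. Let $\Pi_r$ be the projection onto the functions with conditional mean zero and degree at most $r$ in $Y$. It can be computed separately for each value of $X$. Put
$$I_\psi=\mathrm E(\Pi_\psi S_\rho)^2,\qquad I_r=\mathrm E(\Pi_rS_\rho)^2.$$

**Lemma 1.** *For $\psi,\psi'$ among CLS, MQL, ALS and CML, we have $\mathrm{eff}(\psi:\psi')=\min(1,I_\psi/I_{\psi'})$. Moreover $e_r=I_r/I_N$, attained by $\psi=\Pi_r\mathbf S$, and*
$$I_1=I_{MQL}=\mathrm E\frac{(X-Np)^2}{v},\qquad I_N=I_{CML}.$$

**Proof.** The matrix $\mathbf J_\psi$ is the covariance of $\Pi_\psi\mathbf S$. In the parameters $(\alpha,\beta)$ we have $\varepsilon=\alpha(1-\alpha)S_\alpha+\beta(1-\beta)S_\beta$. Also $\mathrm E\varepsilon S_\rho=\mathrm E(X-Np)=0$. Thus $(\varepsilon,S_\rho)$ is an orthogonal basis of the score space.

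Each of the four spans contains $\varepsilon$; for MQL this holds because $v$ is affine in $X$. In this basis, therefore, $\mathbf J_\psi$ becomes $\mathrm{diag}(\mathrm E\varepsilon^2,I_\psi)$. The same applies to $\Pi_r\mathbf S$, whose covariance dominates $\mathbf J_\psi$ for every $\psi$ of degree $r$. Finally, $\Pi_1\mathbf S=\psi_{MQL}$ and $\Pi_N\mathbf S=\mathbf S$. ∎

Represent $(X,Y)$ as a sum of $N$ independent binary pairs. The cells $11,10,01,00$ have probabilities $a,b,b,c$, where
$$a=p\alpha,\qquad b=q\beta=pq(1-\rho),\qquad c=q(1-\beta).$$
Thus $a+b=p$, $b+c=q$ and $ac-b^2=\rho pq$. Let $(i,j,k,l)$ be the cell counts, so that $X=i+j$ and $Y=i+k$. The law of $X$ does not depend on $\rho$, and hence
$$S_\rho=pq\,\mathrm E(T|X,Y),\qquad T=\frac ia-\frac{j+k}b+\frac lc.$$
We use the notation
$$K_r=\frac{I_r}{(pq)^2},\qquad h=\Big(\frac1a+\frac2b+\frac1c\Big)^{-1},\qquad w=1-\frac1N,$$
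$$\eta=\frac{h}{(pq)^2}=(1-\rho^2)\Big(1+\frac{\rho(q-p)^2}{pq(1+\rho)^2}\Big).$$
For $i,l\ge1$, the multinomial probabilities satisfy
$$\frac ia\,\mathrm P(i,j,k,l)=\frac{c(j+1)(k+1)}{b^2l}\,\mathrm P(i-1,j+1,k+1,l-1).\tag{A.1}$$
This shift of the counts preserves $(X,Y)$ and maps $\{i,l\ge1\}$ bijectively onto $\{j,k\ge1\}$.

Replacing $X_t$ by $N-X_t$ exchanges $p$ and $q$. We therefore assume $p\le1/2$ from now on.

**Lemma 2.** *On $\Theta$,*
$$\text{(a)}\ \ \frac1{I_{CLS}}=\frac\eta N+w(1-\rho^2),\qquad\text{(b)}\ \ \frac1{I_{ALS}}\le\frac\eta N+w\frac{(1-\rho^2)^2}{1+\rho^2}.$$
*On $\Theta_+$,*
$$\text{(c)}\ \ \frac1{I_{CML}}\ge\frac\eta N+w(1-\rho)^2.$$

**Proof.** (a) Put
$$z=\frac{X-Np}{\sqrt{Npq}},\qquad\omega=\mathrm Ez^3=\frac{q-p}{\sqrt{Npq}},\qquad u=\frac{\omega\rho}{1+\rho}.$$
Then $v=Npq(1-\rho^2)(1+uz)$. The element $(z-u)\varepsilon$ of the CLS span is orthogonal to $\varepsilon$. Its squared norm is $Npq(1-\rho^2)(1+u\omega-u^2)$, and its inner product with $S_\rho$ is $\sqrt{Npq}$. Hence
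$$1/I_{CLS}=(1-\rho^2)(1+u\omega-u^2),\tag{A.2}$$
which is (a).

(b) Let $\tilde X=X-Np$, $\tilde Y=Y-Np$ and $t=2\rho/(1+\rho^2)$. Expand
$$\phi_0=\tilde X\tilde Y-\tfrac t2(\tilde X^2+\tilde Y^2)$$
as a double sum over the binary pairs.

A diagonal term is $xy$ plus an affine function of the pair $(x,y)$. Let $Z$ take the values $1/a,-1/b,-1/b,1/c$ on the four cells. It spans the orthogonal complement of $\{1,x,y\}$, and $\mathrm EZ^2=1/h$, $\mathrm E(xyZ)=1$. So subtracting a suitable affine function of $(X,Y)$ from $\phi_0$ turns each diagonal term into $hZ$. Call the result $\phi$.

The off-diagonal terms are degenerate, so
$$\mathrm{Var}\,\phi=Nh+N(N-1)(pq)^2\{(1+t^2)(1+\rho^2)-4t\rho\}.$$
The expression in braces equals $(1-\rho^2)^2/(1+\rho^2)$. Since the marginal laws do not depend on $\rho$, we have $\mathrm E\phi S_\rho=Npq$.

Substituting $\tilde Y=\rho\tilde X+\varepsilon$ shows that $\phi-\mathrm E(\phi|X)$ lies in the ALS span. By Cauchy–Schwarz, $I_{ALS}\ge(Npq)^2/\mathrm{Var}\,\phi$, which is (b). In particular, $\mathbf V$ is invertible for ALS.

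(c) Let $U=il/(ac)-jk/b^2$. By (A.1), $\mathrm E(U|X,Y)=0$, an identity that goes back to Mantel and Hankey (1975).

The variable $U$ is a sum over unordered pairs of units. Its kernel has mean zero, second moment $2/(ac)+2/b^2$ and first projection $Z$. Therefore $U=(N-1)T+U_2$, where $U_2\perp T$ and
$$\mathrm EU_2^2=N(N-1)\Lambda,\qquad\Lambda=\frac1{ac}+\frac1{b^2}-\frac1h=\frac{2b}{ac}+\frac{a+c}{b^2}.$$
Thus $T$ and $-U_2/(N-1)$ are orthogonal and have the same conditional mean given $(X,Y)$. Their variances are $N/h$ and $\Lambda/w$. Jensen's inequality, applied to their best convex combination, gives
$$1/K_N\ge h/N+w/\Lambda.$$
For $\rho\ge0$ we have $ac\ge b^2$, so $\Lambda\le1/b^2$. This proves (c). ∎

**Lemma 3.** *Let $\pi_l=\mathrm P\{\mathrm B(N-1,c)=l\}$. Then $K_N\le N\sum_l\pi_ld_l$, where*
$$d_0=\frac1a+\frac2b+\frac1c,\qquad d_1=\frac c{b^2}-\frac2b-\frac1c,\qquad d_2=\frac c{2b^2}+\frac2b+\frac1c,$$
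$$d_l=\frac c{lb^2}+\frac2{(l-1)b}+\frac2{(l-2)c}\qquad(l\ge3).$$
*In particular,*
$$K_N\le\frac{N\pi_0}a+\frac2{b^2}+\frac q{bc}\min\Big(2N,\frac8c\Big).\tag{A.3}$$

**Proof.** By (A.1), the variable
$$T'=\frac ia\mathbf 1_{\{l=0\}}+\frac{c\,jk}{b^2(l+1)}-\frac{j+k}b+\frac lc$$
has the same conditional mean as $T$. Hence $K_N\le\mathrm ET'^2$.

Let $\mathrm E'$ denote expectation for a table of size $N-1$. Absorbing each term of $T'$ into the multinomial probability gives, for any function $f$,
$$\begin{aligned}\mathrm E(T'f)=N\,\mathrm E'\big[&\mathbf 1_{\{l=0\}}f(i+1,j,k,0)+\mathbf 1_{\{l\ge1\}}f(i,j+1,k+1,l-1)\\&-f(i,j+1,k,l)-f(i,j,k+1,l)+f(i,j,k,l+1)\big].\end{aligned}$$
For $f=T'$, the bracket equals
$$\frac{1-i}a+\frac2b+\frac1c-\frac c{b^2}\Big(\frac{jk}2+j+k\Big)\qquad\text{if }l=0,$$
$$\frac ia\mathbf 1_{\{l=1\}}+\frac c{b^2}\Big(\frac{2jk}{l(l+1)(l+2)}+\frac{j+k}{l(l+1)}+\frac1l\Big)\qquad\text{if }l\ge1.$$
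Under $\mathrm E'$, each of $i/a$, $j/b$ and $k/b$ has integral $(s+1)\pi_{s+1}/c$ over $\{l=s\}$. The integral of $jk/b^2$ over this event is $(s+1)(s+2)\pi_{s+2}/c^2$. Collecting terms yields $\mathrm ET'^2=N\sum_l\pi_ld_l$.

For (A.3), note that $Nc\sum_l\pi_l/(l+1)\le1$, and hence $Nc\sum_{l\ge1}\pi_l/l\le2$. The coefficients of $1/b$ and $1/c$ in $d_l$ are at most $\min\{2,8/(l+1)\}$. Finally, $1/b+1/c=q/(bc)$. ∎

**Proof of Theorem 2.** By Lemma 1 and (A.2),
$$R:=\frac{I_{MQL}}{I_{CLS}}=(1+u\omega-u^2)\,\mathrm E\frac{z^2}{1+uz}.$$
If $u=0$, then $R=1$. Otherwise put $\mu=\omega^{-2}$, $s=1/(u\omega)=\mu(1+\rho)/\rho$ and $H=z/\omega$. For each $N$, the pair $(\mu,s)$ ranges over all $\mu>0$ and $s>2\mu$. Since $u^2\mathrm E\{z^2/(1+uz)\}=\mathrm E\{1/(1+uz)\}-1$, we obtain
$$R=\frac{s^2+s-\mu}{\mu}\Big(\mathrm E\frac s{s+H}-1\Big).$$

The monic orthogonal polynomials of $H$ are rescaled Krawtchouk polynomials. They satisfy
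$$Q_{k+1}=(H-k)Q_k-k\mu\{1-(k-1)/N\}Q_{k-1}.$$
The associated Jacobi continued fraction (Chihara, 1978) gives $\mathrm E(s+H)^{-1}=1/D_0$, where
$$D_N=s+N,\qquad D_k=s+k-\frac{(k+1)\mu(1-k/N)}{D_{k+1}}.$$
Substitution gives
$$\frac1R=1-\frac{2\mu w}{(s+1-\mu/s)D_2}.\tag{A.4}$$

Fix $\mu$. For $s\ge2\mu$, backward induction shows that $D_k\ge\mu+k$, that $D_k$ increases with $s$, and that it decreases with $N$. So the supremum of $R$ is approached as $s\downarrow2\mu$ and $N\to\infty$. In this limit $H$ converges in law to $P_\mu-\mu$, and $H\ge-\mu$ throughout. This proves the formula for $\kappa$.

The choice $\mu=0.6$ gives $1.3519\ldots$, so $\kappa>1.35$. For the upper bound, take $s=2\mu$ in (A.4) and use $D_2\ge2\mu+2-3\mu/(\mu+3)$. Then $1/R\ge1-1/f(\mu)$, where
$$f(\mu)=2\mu-\frac12+\frac1{2\mu}+\frac{33}{4(\mu+3)}\ge2.17+1.36\mu+\frac1{2\mu}>3.8.$$
The first inequality uses the tangent to the convex last term at $\mu=0.6$. Hence $\kappa\le3.8/2.8<1.36$. ∎

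**Proof of Theorem 3.** On $\Theta_+$ we have $\eta\ge1-\rho^2$. Lemma 2(a) and (c) therefore give
$$I_{MQL}\ge I_{CLS}\ge1/\eta\ge I_{CML}/N.$$
At $p=1/2$, the variance $v$ is constant and $1/I_{MQL}=\eta=1-\rho^2$. By Lemma 2(b),
$$\frac{I_{MQL}}{I_{CML}}\le\frac{I_{MQL}}{I_{ALS}}\le\frac1N+w\frac{1-\rho^2}{1+\rho^2}\longrightarrow\frac1N\qquad(\rho\uparrow1).$$
The two claims about ALS follow by comparing (b) with (a) and with (c). ∎

**Proof of Theorem 4.** (i) In this limit $\alpha\to0$ and $\beta\to\beta_0=p/q\in(0,1)$. Condition on $X=x$, put $m=N-x$, and let $f(y)$ be the transition probability.

For $y\le m$, the value $f(y)$ stays bounded away from zero. For $1\le s\le x$, since $\partial\alpha/\partial\rho=q$,
$$f(m+s)\sim\binom xs\beta_0^m\alpha^s,\qquad\partial_\rho f(m+s)\sim qs\binom xs\beta_0^m\alpha^{s-1}.$$
Only $s=1$ makes an unbounded contribution to the information. Therefore
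$$\alpha\,\mathrm E(S_\rho^2|x)\to q^2x\beta_0^m.$$

If $m\le r-1$, the polynomial $\phi=\binom Y{m+1}$ has degree at most $r$. It satisfies $\mathrm E(\phi^2|x)\sim x\alpha\beta_0^m$ and $\mathrm E(\phi S_\rho|x)\to qx\beta_0^m$. By Cauchy–Schwarz, $\alpha\,\mathrm E\{(\Pi_rS_\rho)^2|x\}$ also tends to $q^2x\beta_0^m$.

If $m\ge r$, the limiting law of $Y$ has at least $r+1$ support points. The Gram matrix of $1,Y,\dots,Y^r$ then has a nonsingular limit, and the derivatives of the moments are bounded. So $\mathrm E\{(\Pi_rS_\rho)^2|x\}$ stays bounded.

Since $\mathrm P(X=x)\,x\beta_0^m=Np^N\binom{N-1}m$, we conclude that
$$\alpha I_r\to Nq^2p^N\sum_{m<r}\binom{N-1}m.$$
This gives $e_r\to F_{N,r}$. It also shows that $I_{MQL}\to\infty$, while $I_{CLS}$ stays bounded by Lemma 2(a).

(ii) We must prove that $K_N\le2^{N-1}K_1$. For $\rho\ge0$ this follows from Theorem 3, so let $\rho<0$. Write $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$.

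*The case $N=2$.* Put $A=\alpha\bar\alpha$ and $B=\beta\bar\beta$. Lemma 1 gives
$$I_1=\frac{2pq(pA+qB)(qA+pB)}{AB(A+B)}.$$
The score is linear in $Y$ unless $X=1$. Given $X=1$, the law of $Y$ is
$$(f_0,f_1,f_2)=(\bar\alpha\bar\beta,\ \alpha\bar\beta+\beta\bar\alpha,\ \alpha\beta).$$
The orthogonal complement of $\{1,Y\}$ is spanned by $(1/f_0,-2/f_1,1/f_2)$. This vector has squared norm $(A+B)/(ABf_1)$. Its inner product with $S_\rho$ is
$$\partial_\rho\log(f_0f_2/f_1^2)=-\frac{\rho(pA+qB)}{ABf_1}.$$
Using $\mathrm P(X=1)=2pq$ and $p:q=\beta:\bar\alpha$, we get
$$\frac{I_2-I_1}{I_1}=\frac{\rho^2(pA+qB)}{f_1(qA+pB)}=\frac{\beta\bar\alpha}{f_1}\cdot\frac{\rho^2(\alpha+\bar\beta)}{\alpha\bar\alpha^2+\bar\beta\beta^2}\le1,$$
because $|\rho|=\beta-\alpha\le\min(\bar\alpha,\beta)$.

*The case $N\ge3$.* Since $\rho<0$ and $p\le1/2$,
$$a<p^2,\qquad pq<b<p,\qquad c<q^2,\qquad pc<qb,\qquad v\le N\beta\bar\beta=\frac{Nbc}{q^2}.\tag{A.5}$$
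In the formula for $I_1$, keep the term $X=N$ and apply the bound on $v$ to the others. This gives
$$K_1\ge\frac{Np^N}{ab}+\frac q{pbc}(1-Nqp^{N-1}).$$
Now $1-c=p+b\le2p$ and $qp^{N-1}\le2^{-N}$. Hence
$$2^{N-1}K_1\ge\frac{N\pi_0}a+\frac q{pbc}\Big(2^{N-1}-\frac N2\Big).$$
It remains to show that
$$L:=\frac{pbc}q\Big(K_N-\frac{N\pi_0}a\Big)\le2^{N-1}-\frac N2.$$
By (A.3) and (A.5), $L\le2+2Np\le2+N$. This suffices for $N\ge4$.

For $N=3$, the first bound in Lemma 3 gives
$$L\le\big(6c^2-\tfrac92c^3\big)+3\,\frac pq(2c+b)(1-2c)^2.$$
The first bracket is at most 2, and $(p/q)(2c+b)\le1-q^2\le\min(3/4,1-c)$.

- If $c\le1/2$, then $L\le6c^2+\frac94(1-2c)^2\le\frac94$ by convexity.
- If $c\ge1/2$, then $L\le2+3(1-c)(2c-1)^2\le2+\frac29$.

Both values are below the required $5/2$. Sharpness follows from (i) with $r=1$. ∎

**Proof of Theorem 5.** The upper bound is Theorem 4(i). The final assertion follows from the two bounds and the central limit theorem.

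For the lower bound, Theorem 4(ii) covers $r=1$ and all $N\le7$. Theorem 3 covers $\rho\ge0$ with $r\ge2$. We may therefore assume that $N\ge8$, $r\ge2$ and $\rho<0$, so that (A.5) holds. Let $\delta\in(0,1)$ be a sufficiently small absolute constant.

**Step 1. Two moments control all terms of (A.3) except the first.** Put
$$\Gamma=\frac1{b^2}+\frac{\min(N,1/c)}{bc}.$$
By (A.3), $K_N\le N\pi_0/a+8\Gamma$. By Lemma 2(b), $1/K_2\le h/N+b^2(1+\rho)^2$.

We have $h\le a\le4b^2$ and $h\le bc/q\le2bc$. Also $\alpha\le\bar\beta$, so $1+\rho=\alpha+\bar\beta\le\min(1,4c)$. Multiplying out gives $\Gamma/K_2\le4+1+2+16b\le15$. Hence
$$\Gamma\le15K_2,\qquad K_N\le N\pi_0/a+120K_2.\tag{A.6}$$

**Step 2. The case $N\alpha\ge\delta\beta^{N/8}$.** First, $(1-c)^3\le\beta$. For $\beta\ge1/3$ this follows from $1-c\le1-\bar\beta/2$. For $\beta<1/3$ it follows from $1-c=p+b\le2\beta$. Since $N\ge8$,
$$\frac{N\pi_0}a\le\frac{N^2(1-c)^{N-1-3N/8}}{\delta p}\le\frac{N^2e^{-Nc/2}}{\delta b}\le\frac{3\Gamma}\delta.$$
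The last step uses $se^{-s/2}\le1$ and $s^2e^{-s/2}\le3$ at $s=Nc$. By (A.6), $K_N\le(120+45/\delta)K_2$, which settles this case.

**Step 3. The case $N\alpha<\delta\beta^{N/8}$.** Fix $x$ with $m=N-x\le r-1$. In this step all expectations are conditional on $X=x$. Write
$$\Delta=Y-m=\xi-\zeta,$$
where $\xi\sim\mathrm B(x,\alpha)$ and $\zeta\sim\mathrm B(m,\bar\beta)$ are independent. Put $\nu=x\alpha$. The case assumption and Bernoulli's inequality give
$$\nu<\delta,\qquad\beta\ge\nu,\qquad e^{N\bar\beta}\le\beta^{-N}\le\nu^{-8},\qquad\nu N\bar\beta/\beta\le8\delta.\tag{A.7}$$
Define
$$d=\min\{m+1,\lceil80\log_2(1/\nu)\rceil\},\qquad\phi=\frac{\Delta(\Delta+1)\cdots(\Delta+d-1)}{d!}.$$
This polynomial has degree $d\le r$. It splits as $\phi=\phi_++\phi_-$, with the two parts supported on $\{\Delta\ge1\}$ and $\{\Delta\le-d\}$. Let $S=S_\rho/(pq)=S_\alpha/p-S_\beta/q$.

*The positive part.* For $s\ge1$,
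$$\mathrm P(\Delta=s)\le\sum_{y\ge0}\frac{\nu^{s+y}}{(s+y)!}\,\beta^m\frac{(m\bar\beta/\beta)^y}{y!}\le e^{8\delta}\beta^m\frac{\nu^s}{s!}.$$
At $\Delta=s$ we have $1\le\phi\le(d+1)^{s-1}$. Since $\nu\log^2\nu\to0$ as $\nu\to0$, a small enough $\delta$ ensures that
$$\mathrm E\phi_+\le\mathrm E\phi_+^2\le\nu\beta^m\exp\{8\delta+\nu(d+1)^2\}\le2\nu\beta^m.$$

The derivative $\partial_\alpha\mathrm E\phi_+$ is $x$ times the expected forward difference of $\phi_+$, with $\xi$ replaced by a $\mathrm B(x-1,\alpha)$ variable. The function $\phi_+$ is non-decreasing and rises by 1 between 0 and 1. Therefore
$$\partial_\alpha\mathrm E\phi_+\ge x(1-\alpha)^{x-1}\beta^m\ge(1-\delta)x\beta^m.$$
Also, using $b\ge p/2$ and $m\alpha\le\delta$,
$$\frac1q\,\partial_\beta\mathrm E\phi_+=\frac{\mathrm E\{\phi_+(m\bar\beta-\zeta)\}}{q\beta\bar\beta}\le\frac mb\,\mathrm E\phi_+\le\frac{4\delta x\beta^m}p.$$
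Thus $\mathrm E\phi_+S\ge(1-5\delta)x\beta^m/p$.

*The negative part.* If $d=m+1$, then $\phi_-=0$. Otherwise $|\phi_-|\le2^\zeta\mathbf 1_{\{\zeta\ge d\}}$, and (A.7) gives
$$\mathrm E\phi_-^2\le2^{-d}\,\mathrm E8^\zeta\le\nu^{80}e^{7N\bar\beta}\le\nu^{24}\le\nu\beta^m.$$
The information in $Y$ is at most that in $(\xi,\zeta)$. Moreover $m/\bar\beta\le N/\alpha\le\alpha^{-2}=x^2/\nu^2$. Hence
$$\mathrm ES^2\le\frac x{p^2\alpha\bar\alpha}+\frac m{q^2\beta\bar\beta}\le\frac{3x^2}{p^2\nu^3}.$$
Cauchy–Schwarz now gives $|\mathrm E\phi_-S|\le2\nu^{10}x/p\le2\delta^2x\beta^m/p$.

Combining the two parts, for small $\delta$ we have $\mathrm E\phi S\ge x\beta^m/(2p)$ and $\mathrm E\phi^2\le3\nu\beta^m$. Consequently
$$\mathrm E\{(\Pi_rS)^2|X=x\}\ge\frac{x\beta^m}{12pa}.$$

**Step 4. Averaging.** Still in the case of Step 3, average the last bound over $X$. Since $p+b=1-c$ and $b<p$,
$$\begin{aligned}K_r&\ge\frac N{12a}\sum_{m<r}\binom{N-1}mp^{N-1-m}b^m\\&=\frac{N\pi_0}{12a}\,\mathrm P\Big\{\mathrm B\Big(N-1,\frac b{p+b}\Big)<r\Big\}\ge\frac{N\pi_0}{12a}F_{N,r}.\end{aligned}$$
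By (A.6), $K_N\le(12/F_{N,r}+120)K_r\le132K_r/F_{N,r}$. Together with Step 2, this proves the lower bound. ∎
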